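# On the Role of the Formula in Polyhedral Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the complexity of separating two point sets by $k$ hyperplanes depends on the prescribed boolean formula that combines the hyperplanes. In the plane, a recursively enumerable class of read-once formulas yields a polynomial problem if the number of gates is bounded, and a W[1]-hard one otherwise. Under the Exponential Time Hypothesis, for a read-once formula of bounded fan-in with $g$ gates and depth $h$, the best exponent of the running time in the plane is of order $g-h+\sqrt g$, up to a logarithmic factor in the term $g-h$. In any fixed dimension $d\ge3$, a recursively enumerable class of boolean functions closed under substitution of constants yields a W[1]-hard problem unless the number of essential variables is bounded.

## 1. Introduction

Each boolean formula $\varphi$ in $k$ variables defines the following problem, which goes back to Megiddo [16].

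**Problem ($\varphi$-Separability).** Given finite sets $P,Q\subset R^d$ with integer coordinates, decide whether there are nonconstant affine functions $b_1,\dots,b_k$, nonzero on $P\cup Q$, such that $\varphi([b_1(z)>0],\dots,[b_k(z)>0])$ is true for all $z\in P$ and false for all $z\in Q$.

Let $N$ be the length of the input. The *exponent* $e_d(\varphi)$ is the infimum of the numbers $e$ for which the problem in $R^d$ can be solved in time $O(N^e)$. It is nondecreasing in $d$. It does not change if variables are negated, or if $\varphi$ is negated.

Megiddo pointed out that the formula may be either given or left free, and his enumeration of hyperplanes shows that $e_d(\varphi)=O(dk)$ for every $\varphi$. He also proved that the planar problem with a free formula is NP-complete. In contrast, when $\varphi$ is a conjunction, the planar problem is polynomial even if $k$ is part of the input, by the work of Edelsbrunner and Preparata [8]. We ask which other formulas are easy, and how the exponent can be read off the formula.

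The earlier work known to us treats one type of formula at a time. For a free formula in the plane, Bonnet, Giannopoulos, and Lampis [2] excluded time $f(k)N^{o(k/\log k)}$ under the Exponential Time Hypothesis (ETH). Majority is NP-hard in the plane [12]. Conjunction is NP-hard in $R^3$ (see [6] and [11]), and covering points by $k$ given halfspaces in $R^3$ is W[1]-hard [3]. For two hyperplanes in variable dimension, see [1] and [10]. Hardness of one formula does not automatically pass to a formula containing it, because the additional hyperplanes may separate sets that were not separable before.

Our planar results concern *read-once* formulas, which are built from $\wedge,\vee,\neg$ and use each variable once. We push the negations to the variables, drop them, and merge adjacent gates of equal type. The result is a tree of alternating $\wedge$- and $\vee$-gates, each with at least two children. Let $g$ be the number of gates, and let the *depth* $h$ be the largest number of gates on a path from the root.

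We solve the planar problem in time $(kN)^{O(g)}$, and show that it is W[1]-hard for every recursively enumerable class of read-once formulas with unbounded $g$. More precisely, we prove
$$
\Omega\!\left(\frac{g-h}{\log(g-h+2)}+\sqrt g\right)\;\le\; e_2(\varphi)\;\le\; O\big(g-h+\sqrt g\big).
$$
The lower bound assumes ETH and holds for every read-once formula. The upper bound holds for bounded fan-in, and also for arbitrary fan-in when $h\le g/2$. For example, under ETH the decision list $y_1\vee(y_2\wedge(y_3\vee\cdots))$ has exponent $\Theta(\sqrt k)$. A union of $t$ convex polygons has exponent between $\Omega(t/\log t)$ and $O(t)$, however many sides are prescribed for them.

In dimension $d\ge3$ we treat arbitrary boolean functions. A recursively enumerable class closed under substitution of constants gives a W[1]-hard problem as soon as its number of essential variables is unbounded. Thus, for such classes, Megiddo's condition that $k$ be fixed is necessary for polynomial time unless FPT = W[1].

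Sections 2 and 3 develop one reduction, which we apply to the plane in Section 4 and to higher dimensions in Section 5. The algorithms are in Section 6. Throughout, W[1]-hardness of separability refers to the parameter $k$, with a formula from the class as part of the input. In lower bounds we may assume that the parameters are large, since exponents are at least 1.

## 2. Circulations with Lists

By a *cubic graph* we mean a 3-regular multigraph without loops whose edges have been oriented.

**Problem ($G$-Circulation).** Given a number $n$ and, for each edge $e$ of the cubic graph $G$, a nonempty list $L_e$ of integers between $-n$ and $n$, decide whether one can choose $f(e)\in L_e$ so that inflow equals outflow at every vertex.

Encoding several choices in the digits of a flow value is a familiar device; see, for example, [14]. We need the following version.

**Proposition 1.**

(i) *Assume ETH. There is $\alpha>0$ such that for all large $m$ there is a cubic graph $G$ with at most $m$ vertices for which $G$-circulation cannot be solved in time $O(n^{\alpha m/\log m})$. There is also a planar one for which it cannot be solved in time $O(n^{\alpha\sqrt m})$.*

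(ii) *If a planar $G$ is part of the input and $n$ is given in unary, the problem is W[1]-hard in the size of $G$.*

*Proof.* Consider a binary constraint satisfaction problem with domain $\{1,\dots,\Delta\}$ on a bipartite graph $F$ of minimum degree at least two. For each vertex $v$ take a directed cycle $C_v$ of length $2\deg v$, and mark alternate edges of $C_v$ by the edges of $F$ at $v$. Identify the two edges bearing the same mark, respecting directions. This gives a cubic graph $G$ with $2|E(F)|$ vertices. If $F$ is planar, so is $G$: draw the cycles as touching discs, oriented oppositely in the two classes of $F$.

Unmarked edges receive the list $\{1,\dots,\Delta\}$ in the first class, and $(\Delta+1)$ times this list in the second. A marked edge receives the numbers $a+(\Delta+1)b$, where $(a,b)$ satisfies the corresponding constraint. Such a number determines $a$ and $b$. Conservation at the two ends of each marked edge therefore makes the flow constant on the unmarked edges of each $C_v$. Hence circulations correspond to solutions, and $n=O(\Delta^2)$.

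Under ETH, for all large $r$ some bipartite 4-regular $F$ with at most $r$ vertices requires time $\Delta^{\Omega(r/\log r)}$. This is Corollary 2.12 of [4], which rests on [13].

For the planar claims take $F$ to be the $r\times r$ grid, for which the constraint problem is W[1]-hard [5]. It also requires time $\Delta^{\Omega(r)}$ under ETH, by the following standard reduction from 3-coloring a graph with $\nu$ vertices. Split the vertices into $r$ nearly equal blocks, and let variable $(i,j)$ hold a proper coloring of the union of blocks $i$ and $j$. Require agreement on block $i$ along row $i$, and on block $j$ along column $j$. Then $\Delta\le9^{\lceil\nu/r\rceil}$, whereas 3-coloring requires time $2^{\Omega(\nu)}$. □

## 3. From Circulations to Separability

We shall represent a flow by small displacements of the hyperplanes of a fixed arrangement. Let $H_i=\{a_i=0\}$ $(i=1,\dots,k)$ be distinct hyperplanes, where the $i$th variable is true when $a_i>0$. Color a cell *red* if $\varphi$ is true there, and *blue* otherwise. A point of $H_i$ is *visible* if it lies on no other hyperplane and its two incident cells have different colors.

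We use two kinds of *junctions*, each equipped with a sign vector called its *base*.

- A *corner* is a point on exactly two hyperplanes. Its base is the sign vector of one of the four incident cells. The two neighbors of this cell among the four must have the color opposite to its own.
- A *tip* is allowed only when $d=2$ and $\varphi$ is read-once. It is a point on exactly three lines, all of whose six incident cells are red. Its base is one of the two sign vectors that agree with the point on the other lines but belong to no cell. Every read-once formula in the signs of the $a_i$ that reproduces the colors of all cells must be false at the base. We regard this base as blue.

A junction $p\in H_i$ *faces* the side of $H_i$ indicated by its base. Choose $s_{ip}=\pm1$ so that this side is $\{s_{ip}a_i<0\}$.

**Definition.** A *layout* for $\varphi$ is an arrangement as above with a chosen set of junctions, all data being rational, such that every $H_i$ has a visible point and contains at most one tip. Moreover, each $H_i$ that contains junctions satisfies one of the following conditions.

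- (B1) It contains two or three junctions. They are affinely independent and face the same side, and a visible point $o_i$ lies in the relative interior of their convex hull.
- (B2) It contains two junctions, facing opposite sides. A visible point $o_i$ lies on the line through them, outside the segment between them.
- (B3) It contains three collinear junctions. The outer two face one side and the middle one faces the other.

Let $\Gamma$ be the incidence graph of the junctions and the hyperplanes containing them. The layout *realizes* $G$ if $\Gamma$ is a subdivision of $G$ in which the path replacing each edge contains a corner.

**Proposition 2.** *If $\varphi$ has a layout realizing $G$, then $G$-circulation reduces to $\varphi$-separability in time $O(n^{c})$. Here $c$ is absolute, and the implied constant is computable from the layout.*

*Proof.* In each of the three cases there are rational numbers $c_{ip}$, with the signs $s_{ip}$, such that every affine function $u$ satisfies
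$$
\sum_{p}c_{ip}\,u(p)=c_i\,u(o_i). \tag{1}
$$
In (B1) and (B2) we have $c_i\ne0$, and (1) expresses $o_i$ as an affine combination of the junctions. In (B3) the right side is zero, and (1) is the affine dependence among the junctions. In all cases, every vector with sum zero equals $(c_{ip}u(p))_p$ for some $u$.

Since the base of a tip $p$ belongs to no cell, the three functions $s_{ip}a_i$ are positively dependent. Each line has at most one tip, so we may scale the equations (1) to obtain $\sum_i c_{ip}a_i=0$ at every tip.

Let $M$ be the number of nodes of $\Gamma$. Put $\gamma=1/(100M^2)$ and $R=Cn$, where the integer $C$ is sufficiently large. Implied constants below depend on the layout but not on $C$. We put red points in $P$ and blue points in $Q$, as follows.

1. Take one point in each cell, with the color of that cell.
2. On each $H_i$ take $(d-1)k+1$ visible points, any $d$ of which are affinely independent. Split each into a red and a blue point, displaced by $\pm R^{-3}$ times a fixed normal vector of $H_i$ and colored as their cells. This use of split points comes from [16].
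3. Split each $o_i$ in the same way, with $R^{-5}$ in place of $R^{-3}$.
4. Let $p$ be a junction, and let $\theta$ be a vector indexed by the hyperplanes through $p$, with $|\theta_i|\le R^2$. At a tip assume $\sum\theta_i=0$. Choose a rational point $z(p,\theta)$, at distance $O(R^{-2})$ from $p$, where $c_{ip}a_i=-R^{-4}\theta_i$ for these $i$. Give it the color opposite to that of the base. We include it for the following $\theta$.
   - At a tip, take all such $\theta$ with entries in $\gamma(\mathbb Z+\frac13)$.
   - At a corner on the path of an edge $e$, let $H_i$ precede and $H_j$ follow it in the direction of $e$. Write $L_e=\{\ell_1<\dots<\ell_q\}$, $\ell_0=-R^2$, and $\ell_{q+1}=R^2$. Take $(\theta_i,\theta_j)=(\ell_{r+1}-\gamma,\,-\ell_r-\gamma)$ for $r=0,\dots,q$.

Staircases like the last one are also used in [2] to couple two lines. Altogether there are $O(R^4)$ points, and after clearing denominators their coordinates have $O(\log R)$ bits.

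Suppose that $b_i=a_i+u_i$, where the coefficients of $u_i$ are $O(R^{-3})$, and put $x_{ip}=R^4c_{ip}u_i(p)$. Then $x_{ip}=O(R)$ and
$$
R^4c_{ip}\,b_i(z(p,\theta))=x_{ip}-\theta_i+O(1/R). \tag{2}
$$
The left side is negative precisely on the base side of the displaced hyperplane. For $p\notin H_i$, the sign of $b_i$ at $z(p,\theta)$ is that of $a_i(p)$. The points of step 1 keep their sign vectors.

Assume first that a circulation exists. Extend it to $\Gamma$, and let $x_{ip}$ be the signed flow from $H_i$ to $p$. These integers sum to zero at every node. We can therefore realize them by functions $u_i$ with coefficients $O(nR^{-4})$, and (1) gives $u_i(o_i)=0$. Put $u_i=0$ if $H_i$ has no junction. For large $C$ the points of steps 1–3 keep their sign vectors.

At a corner we have $(x_{ip},x_{jp})=(\ell_t,-\ell_t)$ for some $t$. By (2), the $r$th point is off the base side of the $i$th hyperplane exactly when $t>r$, and off that of the $j$th exactly when $t\le r$. It thus has the sign vector of a neighbor of the base. At a tip, the three numbers $x_{ip}-\theta_i$ sum to zero and have absolute value at least $\gamma/3$. Both signs occur among them, so the point has the sign vector of one of the six red cells. Hence the $b_i$ separate $P$ from $Q$.

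Conversely, suppose that $k$ hyperplanes separate $P$ from $Q$ through $\varphi$. For each $i$, one of them separates $d$ of the pairs placed on $H_i$ in step 2. It then has an equation $b_i=a_i+u_i=0$, where the coefficients of $u_i$ are $O(R^{-3})$. For large $R$ these $k$ hyperplanes are distinct, so they make up the entire solution.

The colors of the points are now given by a formula in the signs of the $b_i$, obtained from $\varphi$ by permuting and negating variables. By step 1 this formula reproduces the colors of the cells, so it gives each base its color. No point of step 4 can therefore have the base as its sign vector. By (2), every chosen $\theta$ satisfies
$$
x_{ip}>\theta_i-\gamma\quad\text{for some } i. \tag{3}
$$
Also, only $b_i$ can separate the pair at $o_i$. Thus $u_i(o_i)=O(R^{-5})$, and (1) gives $|\sum_p x_{ip}|\le\gamma$ for every $i$.

Consider a corner, and recall that $x_{ip},x_{jp}=O(R)$. For $r=0$, condition (3) gives $x_{ip}>\ell_1-2\gamma$. Let $t\le q$ be the largest index with $x_{ip}>\ell_t-2\gamma$. Applying (3) with $r=t$, we get
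$$
x_{ip}>\ell_t-2\gamma,\qquad x_{jp}>-\ell_t-2\gamma. \tag{4}
$$

At a tip we have $\sum_i x_{ip}>-6\gamma$. Otherwise, round each $x_{ip}+\gamma$ up to an element of $\gamma(\mathbb Z+\frac13)$. The sum of the results is a negative multiple of $\gamma$. Increasing one of them until the sum is zero produces a chosen $\theta$ that violates (3).

Thus the sum at each junction exceeds $-6\gamma$, while the sum of all the $x_{ip}$ is at most $\gamma M$. It follows that $x$ is a flow on $\Gamma$ with imbalance at most $7\gamma M$ at each node. In (4) this gives $|x_{ip}-\ell_t|\le9\gamma M$.

For each edge $e$ of $G$ choose a corner on its path, and let $f(e)$ be the corresponding $\ell_t$. All along the path, the flow $x$ is within $16\gamma M^2$ of $f(e)$. The imbalance of $f$ at a vertex is therefore at most $55\gamma M^2<1$. Being an integer, it is zero. □

The conditions defining a layout are decidable, so whenever one exists it can be found by exhaustive search.

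## 4. Separability with Read-Once Formulas in the Plane

This section is devoted to the following result.

**Proposition 3.**

(i) *Under ETH, every read-once formula with $g$ gates and depth $h$ satisfies*
$$e_2(\varphi)=\Omega\big((g-h)/\log(g-h+2)+\sqrt g\big).$$

(ii) *Planar separability is W[1]-hard for every recursively enumerable class of read-once formulas in which $g$ is unbounded.*

For a nonempty set $Y$ of variables, let $\varphi_Y$ be obtained by deleting the other variables and all gates left without children. We shall construct a layout for a suitable $\varphi_Y$. To prevent the remaining hyperplanes from helping, we must make them visible as well.

Fix a closed ball $D$. Call a variable *exposed* if its hyperplane has a visible point on the boundary of $D$.

**Proposition 4.** *Write $\varphi$ as a binary tree, and suppose that $\varphi_Y$ has a layout in $R^d$ in which each hyperplane has a visible point in $D$. Suppose that every node having below it both a variable in $Y$ and a variable outside $Y$ has an exposed variable below it. Let $D'$ be a smaller concentric ball. Then hyperplanes missing $D'$ can be added for the remaining variables so that every hyperplane has a visible point and the colors in $D'$ are unchanged.*

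*Proof.* Take $y\notin Y$, and consider its lowest ancestor that has a variable of $Y$ below it. At this node, $\varphi_{Y\cup\{y\}}$ is obtained from $\varphi_Y$ by replacing a subformula $u$ with $u\wedge y$ or $u\vee y$. By symmetry assume the former.

The subformula $u$ contains an exposed variable. Near the visible boundary point of that variable, the value of the whole formula equals that of $u$, and would change if the value of $u$ were changed. Choose a nearby boundary point, on no hyperplane, at which $u$ is true. Cut a small cap off $D$ there, avoiding $D'$ and all previous hyperplanes. Let $y$ be false on the cap and true on the rest of $D$.

Within $D$, only the cap changes color. Hence $y$ is exposed, and earlier visible points in $D$ remain visible. The hypothesis on exposed variables now holds for $Y\cup\{y\}$, and we repeat. □

We give two constructions. The first uses the gates off a long path. It needs the following fact, whose proof reads the formula in infix order, much as in the description of polygonal chains by formulas in [7].

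**Proposition 5.** *A read-once formula $\psi$ with $g\ge2$ gates has a set $Y=\{y_1,\dots,y_{2r}\}$ of variables, with $2r\ge g/3$, having the following property. Start with the odd-numbered variables false and the even-numbered ones true, and flip $y_1,y_2,\dots$ in turn. Then $\psi_Y$ is false at the start and changes value at every step.*

*Proof.* Write $\psi$ in infix notation, listing at every gate the children that are gates before those that are variables. Number the variables $1,\dots,k$ from the left. Let $\omega_j$ be the operator between variables $j$ and $j+1$, and put $\omega_0=\omega_k=\vee$. Let $\nu(\wedge)=1$ and $\nu(\vee)=0$ be the neutral values.

For $0\le t\le k$, give variable $j$ the value $\nu(\omega_j)$ if $j\le t$, and $\nu(\omega_{j-1})$ otherwise. By induction, a subformula lying to the left of $\omega_t$ takes the value of its last variable, since each left operand in it is neutral. Similarly, a subformula to the right takes the value of its first variable. So for $0<t<k$ both operands of $\omega_t$ are neutral, as is the other operand at each ancestor of $\omega_t$. Hence $\psi$ has the value $\nu(\omega_t)$ for every $t$, including $t=0$ and $t=k$.

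Let $Y$ consist of the variables $j$ with $\omega_{j-1}\ne\omega_j$. The others have values independent of $t$. A maximal subformula without variables in $Y$ is neutral for its parent, and may be deleted. This proves the stated property, and $|Y|$ is even because $\omega_0=\omega_k$.

It remains to count. Let $b$ gates have only variables as children, and let $b'$ gates have only gates as children, so that $b'\le b-1$. The first or last variable of each of the $b$ gates belongs to $Y$, so $|Y|\ge b$. Next, consider a gate other than the root that has a variable as a child. Its last variable belongs to $Y$ unless the gate is the last child of its parent, which happens for at most $b'$ gates. Hence $|Y|\ge g-1-2b'\ge g-2b$. The two bounds give $3|Y|\ge g$. □

**Proposition 6.** *There is an absolute constant $C_1$ with the following property. If $G$ is a cubic graph with $m$ vertices and $g-h\ge C_1m$, then $\varphi$ or its dual has a planar layout realizing $G$.*

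Here the dual is obtained by exchanging $\wedge$ and $\vee$, which amounts to exchanging $P$ and $Q$.

*Proof.* Put $t=g-h$. Descend from the root, always moving to a child with the most gates below it. The subtrees hanging off this path contain at least $t$ gates. Passing to the dual if necessary, assume that those hanging at $\vee$-gates contain at least $t/2$.

If one of these subtrees has at least $t/6$ gates, take it and its sibling on the path. Otherwise divide them into two groups, each with at least $t/6$ gates. In either case, deleting variables leaves a disjunction of two formulas with at least $t/6$ gates each. Applying Proposition 5 to both, we obtain $\varphi_Y=\psi_1\vee\psi_2$, where each $\psi_i$ alternates as described there and has at least $t/18$ variables.

Represent the variables of $\psi_1$, in order, by horizontal lines at increasing heights. An odd-numbered variable is true above its line, and an even-numbered one below. Then $\psi_1$ is alternately false and true on the horizontal bands, and false on the two outer ones. Call the inner false bands *gaps*. A gap lies on the false side of both its boundary lines. Represent $\psi_2$ likewise by vertical lines.

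For large $C_1$ there are at least $6m$ gaps in each direction. We use only odd-numbered gaps, in such a way that each used gap is followed by an unused one. Let the disk $D'$ contain all crossings in its interior, and let $D$ be a larger concentric disk. The junctions are constructed in three steps.

1. For each vertex $v$ of $G$ take a horizontal gap $W_v$ and a vertical gap. Let $\lambda_v$ be the right boundary of the latter, and let $p_v$ be the midpoint of $\lambda_v\cap W_v$. Replace the upper and lower boundaries of $W_v$ by the lines through $p_v$ with slopes $\sigma$ and $-\sigma$, respectively. Here $\sigma>0$ is so small that, within $D$, these lines stay in $W_v$. The gap has become a thin wedge opening to the right. Between the two lines to the left of $p_v$, both variables are true, so $\psi_1$ is true by monotonicity. All six cells at $p_v$ are now red. We make $p_v$ a tip, with all three variables false in its base.
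2. For each boundary line of each wedge, take a boundary line of a new vertical gap to the right of all tips. Make their crossing a corner. Each vertex $v$ now owns three vertical lines, counting $\lambda_v$. Assign them to the three edges at $v$.
3. For each edge of $G$, take a boundary line of a new horizontal gap. Make corners of its crossings with the two vertical lines assigned to this edge.

This uses $5m/2$ horizontal and $3m$ vertical gaps. At each corner we take the blue cell as the base. Every line containing junctions contains exactly two, both facing its false side. Between them it crosses an unused gap, where it is visible. So (B1) holds, and $\Gamma$ is a subdivision of $G$ of the required kind.

Every line is exposed, either at the right or at the top of $D$. We therefore add the remaining variables as in Proposition 4; its construction uses only the visible points. The added variables are constant on $D'$, and we suppress them in what follows.

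It remains to verify the requirement on the base of a tip. Let $\varphi'$ be a read-once formula that reproduces the colors of the cells. Every line has a visible point with red on its true side, so every variable occurs in $\varphi'$ without negation.

Write the base of $p_v$ as $(\alpha,\beta)$, where $\alpha$ is the vector of horizontal signs in the wedge, and $\beta$ is the vector of vertical signs in the gap to the left of $\lambda_v$. Let $\alpha'$ and $\beta'$ be the vectors of the next gaps above and to the right. The vectors $(\alpha',\beta)$, $(\alpha,\beta')$, and $(\alpha',\beta')$ all belong to blue cells. The only variable true in $\alpha$ and false in $\alpha'$ is the variable $y$ of the lower boundary of the next gap. Define $y'$ similarly from $\beta$ and $\beta'$.

Suppose that $\varphi'$ is true at $(\alpha,\beta)$, and take a prime implicant satisfied there. It contains $y$, since $(\alpha',\beta)$ is blue, and likewise it contains $y'$. Hence the lowest common gate of $y$ and $y'$ in $\varphi'$ is a conjunction. However, the blue cell $(\alpha',\beta')$ has red neighbors across the lines of both $y$ and $y'$. Making either variable true thus changes this gate from false to true, which is impossible for a conjunction. □

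The second construction uses the gates on a long path. A *cut* of a convex region removes the piece on one side of a chord and gives it a color. Consider a sequence of cuts of a disk $D$, after which the remainder receives the color opposite to that of the last piece. This is the coloring of $D$ by the formula
$$
y_1\circ_1(y_2\circ_2(\cdots\circ_{r-1}y_r)), \tag{5}
$$
where $\circ_i$ is $\vee$ if the $i$th piece is red, and $\wedge$ if it is blue.

**Proposition 7.** *For every planar cubic graph $G$ with $m$ vertices, there is a sequence of $O(m)$ cuts whose lines form a layout for (5) realizing $G$. The junctions, the points $o_i$, and a visible point of each line are interior to $D$, and $y_r$ is exposed.*

*Proof.* Subdivide each edge once, and take a straight-line drawing with the vertices at distinct heights. Near each original vertex, bend the edges a bounded number of times so that two arrive from above and one leaves downward. A descending horizontal line meets the drawing in an ordered list of *strands*. This list changes through $O(m)$ events of three types:

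- a *birth* inserts two adjacent strands joined at their top;
- a *death* joins and removes two adjacent strands;
- a *merger* replaces two adjacent strands by one, at a vertex of $G$.

We simulate these events by cuts. Let $K$ be the part of $D$ not yet removed, and reserve a point $w$ on the boundary of $D$. Each current strand is represented by a *socket*, a point in the relative interior of a straight side of $K$. Between events, the sockets lie on distinct sides. They appear in the order of the strands along the boundary of $K$, starting at $w$. The color of a socket is that of the cut on whose chord it lies. All free choices are rational and generic, so no line passes through a socket unless required to.

To *relay* a socket, cut from it to a boundary point just beyond an end of its side. Remove a piece containing neither $w$ nor another socket, and give the piece the color opposite to that of the socket. Put the new socket of the strand in the interior of the new chord. The events are handled as follows.

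1. For a birth, choose an extreme point of $K$ at the appropriate place in the order, and cut off a small piece around it, of either color. Put two sockets on the chord, and relay each toward the end of the chord on its own side.
2. For a death or a merger, first make the colors of the two sockets equal, by a relay if necessary. Cut along the segment between them, removing the part without $w$ and the other sockets. Give this piece the opposite color. For a merger, put a new socket in the interior of the chord.

Finally, cut a small cap at $w$. Its variable is exposed.

Every socket $p$ is now an endpoint of a chord of some color $c$, and is interior to an older chord of the opposite color $\bar c$. Just after the newer cut, $p$ is a vertex of $K$. No later chord passes through $p$, so the part of this $K$ near $p$ eventually receives a single color.

Immediately after the newer cut, insert a tiny cut of color $\bar c$ removing the vertex $p$. If the eventual color just mentioned is $\bar c$, follow it by a slightly larger parallel cut of color $c$. These insertions take place in disjoint small neighborhoods, and their lines are visible. Moving from $p$ into $K$, we now see first $\bar c$ and then $c$.

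Three of the four cells at $p$ have color $\bar c$. The fourth, which lies in the piece removed by the newer chord, has color $c$. We make $p$ a corner with this cell as its base. It faces the removed side of the newer chord and the retained side of the older one. The newer chord has visible points next to $p$. The older chord has visible points near $p$ on both sides of it.

We can now check the four kinds of chords that contain junctions. A birth chord has two interior junctions, and a death chord has junctions at its two ends; both satisfy (B1). A relay chord has one junction at an end and one in its interior, with a visible point beyond the latter, so it satisfies (B2). A merger chord has junctions at both ends and one between them, so it satisfies (B3). The graph $\Gamma$ traces the drawing of $G$, and there are $O(m)$ cuts. □

*Proof of Proposition 3.* We claim that if $g\ge C_2m$, for a large absolute constant $C_2$, then $\varphi$ or its dual has a layout realizing any given planar cubic graph with $m$ vertices. By Proposition 6 we may assume that $t=g-h<C_1m$.

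Take a path with $h$ gates. A gate on it with no variable as a child has a child gate off the path, so there are at most $t$ such gates. Divide the path into consecutive pairs of gates. In at least $\lfloor h/2\rfloor-t$ pairs, both gates have a variable as a child. Each pair contains one gate of each type. For large $C_2$ we can therefore select one variable from each of $r$ such pairs so that $\varphi_Y$ is the formula (5) of Proposition 7.

Write each gate on the path from the root to $y_r$ as a right-nested chain of binary operations, ending with its child on that path. Every internal node above a variable of $Y$ is then above the exposed variable $y_r$. Apply Proposition 4, with $D'$ containing all junctions and all points $o_i$. This proves the claim.

Propositions 1 and 2 now give $e_2(\varphi)=\Omega(\sqrt g)$. Together with Proposition 6, they also give $e_2(\varphi)=\Omega(t/\log(t+2))$. This proves (i). For (ii), given a planar instance of circulation, enumerate the class until a formula with $g\ge C_2m$ appears, find a layout, and apply Proposition 2. The new parameter is a computable function of the graph. □

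## 5. Separability in Higher Dimensions

The plane is exceptional in having nontrivial easy classes closed under substitution of constants. Call a function *fully sensitive* if there is an assignment at which flipping any one variable changes its value. A variable is *essential* if the function depends on it.

**Proposition 8.** *Fix $d\ge3$.*

(i) *Under ETH, every fully sensitive function of $k$ variables satisfies $e_3(\varphi)=\Omega(\sqrt k)$, and $e_d(\varphi)=\Omega(k/\log k)$ if $d\ge4$.*

(ii) *Let a recursively enumerable class of boolean functions be closed under substitution of constants for variables. If the number of essential variables is bounded on the class, then so is $e_d$. Otherwise separability in $R^d$ is W[1]-hard for the class.*

(iii) *Under ETH, every read-once formula with $k$ variables satisfies $e_d(\varphi)=\Omega(k^{1/4})$.*

*Proof.* (i) Take a rational polytope with $k$ facets. Orient their hyperplanes so that the interior has the sensitive assignment as its sign vector. Relative interior points of facets are then visible. Relative interior points of ridges are corners, with the polytope as base.

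Let $G$ be a cubic graph with $m\le2k/5$ vertices, and let $G^*$ be the simple graph obtained by subdividing each edge once. Suppose that the adjacency graph of the facets contains $G^*$. Choose one corner on the ridge of each edge of $G^*$.

The two or three corners on a facet lie in the relative interiors of distinct facets of that facet. They are therefore affinely independent, and their centroid is in its relative interior. So (B1) holds, and we have a layout realizing $G$.

In $R^3$ this is possible whenever $G$ is planar. Extend $G^*$ to a triangulation with $k$ vertices, realize it by a rational simplicial polytope using Steinitz's theorem, and take the polar. In $R^4$ it is possible for every $G$, since any two facets of the polar of a cyclic polytope are adjacent. Now apply Propositions 1 and 2.

(ii) The first assertion follows from the enumeration in [16]. By a theorem of Simon [17], a function with $k$ essential variables has an assignment at which $\Omega(\log k)$ individual flips change its value. Fixing the other variables produces a fully sensitive member of the class. The class thus has fully sensitive members with arbitrarily many variables, and the layouts of (i) give the reduction.

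(iii) Some gate has a set $Y$ of $s\ge k/g$ variables as children, and $\varphi_Y$ is fully sensitive. Use the polytope of (i) in $R^3$ for $\varphi_Y$. Before choosing the corners, apply a projective map that sends a plane supporting it at a single vertex to infinity. Some facet becomes unbounded, so its variable is exposed on a large ball.

Write $\varphi$ as a binary tree in which $Y$ forms a subtree. Proposition 4 completes the layout, and so $e_3(\varphi)=\Omega(\sqrt{k/g})$. Also $e_3(\varphi)\ge e_2(\varphi)=\Omega(\sqrt g)$. The larger of these bounds is $\Omega(k^{1/4})$. □

For $d\ge4$, part (i) shows that under ETH the enumeration in [16] has the optimal exponent, up to a factor $O(\log k)$, for every fully sensitive function.

## 6. Algorithms in the Plane

We can compute in polynomial time a set $\Lambda$ of $O(N^2)$ lines that avoid $P\cup Q$ and induce all its partitions by a line. Only these lines need be considered. After a shear and a small perturbation of the lines, the points have distinct abscissas $x_1<x_2<\cdots$, no line is vertical, and no three lines are concurrent.

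The first algorithm is the usual sweep over upper and lower boundaries (see [9] for a single polygon), run for all gates together.

**Proposition 9.** *For a read-once formula with $g$ gates, planar separability can be decided in time $(kN)^{O(g)}$.*

*Proof.* The variables that are children of one gate jointly describe an intersection of halfplanes, or the complement of one. Guess how many of these halfplanes are upper and how many are lower. There are at most $(k+1)^g$ guesses. The value of $\varphi$ at a point is then determined by its position relative to at most $2g$ envelopes of lines. Each envelope has a prescribed number of lines, and may use fewer, since lines can be repeated.

Represent an upper envelope of at most $q$ lines by a sequence $\ell_1,\ell_2,\dots$ in $\Lambda$ that changes at most $q-1$ times and satisfies
$$
\ell_j(x_j)\ge\ell_{j+1}(x_j),\qquad \ell_{j+1}(x_{j+1})\ge\ell_j(x_{j+1}).
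$$
Every envelope gives such a sequence: take the highest line at $x_j$, breaking ties by the largest slope. Conversely, in such a sequence consecutive distinct lines have increasing slopes and cross in $[x_j,x_{j+1}]$. They form a convex function, so $\ell_j$ is highest among them at $x_j$. Lower envelopes are symmetric.

Now use dynamic programming over $j$. A state records the current line and the number of changes so far for each envelope. It is allowed if it gives the $j$th point its correct value. There are $(kN)^{O(g)}$ states and transitions. □

The second algorithm exploits the planarity of a sequence of cuts. Planar separators of an unknown solution are used in the same spirit in [15].

**Proposition 10.** *Suppose that $r$ variables of a read-once formula are children of gates on one path from the root to a lowest gate, and that $s$ variables are not. Then $e_2(\varphi)=O(s+\sqrt r)$. In particular, if the fan-in is bounded, then $e_2(\varphi)=O(g-h+\sqrt g)$.*

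*Proof.* Guess the $s$ oriented lines off the path, in $N^{O(s)}$ ways. Order the other variables by depth. With the $i$th associate the halfplane where it decides its gate, that is, where it is true for $\vee$ and false for $\wedge$.

The value of $\varphi$ at an input point $z$ now depends only on the index of the first of these halfplanes containing $z$. We take this index to be $r+1$ if there is none. So each point has a known set of allowed indices, and we must choose the $r$ halfplanes accordingly.

Enclose the points in a triangle $T$ in general position with respect to $\Lambda$. The halfplanes successively cut $T$ into convex pieces with indices $1,\dots,r+1$, some possibly empty. Triangulate each piece using the subdivision vertices on its boundary. The result is a plane graph with $O(r)$ vertices.

Its *type* records the index of each triangle and the path formed by each chord and each side of $T$. It also records which cuts remove nothing or everything. The number of types depends only on $r$, and we try them all.

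For a given type, introduce one variable for each vertex. Its value names the lines of the two chords or sides through that vertex, and so fixes its position. There are $N^{O(1)}$ values. We impose the following constraints.

1. Consecutive vertices on a chord name the same line for it. Vertices on a side of $T$ name that side and occur along it in the proper order.
2. Each triangle is positively oriented, and every input point in the closed triangle allows its index.

A solution of this type satisfies the constraints. Conversely, an assignment satisfying them defines a piecewise linear map of the model triangulation. It maps the boundary homeomorphically onto that of $T$ and preserves the orientation of each triangle. By the usual degree argument, it is a homeomorphism onto $T$.

Each chord is mapped to a straight segment. By induction, the region remaining before a cut is convex, and this segment divides it into the two parts on either side of its line. The pieces are therefore produced by actual halfplanes. Cuts that remove nothing or everything are supplied by halfplanes missing or containing $T$. By the second constraint, each point receives an allowed index.

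All constraints lie on edges and triangles of a planar graph with $O(r)$ vertices. This graph has treewidth $O(\sqrt r)$, so dynamic programming solves the system in time $N^{O(\sqrt r)}$ [5]. Finally, if the fan-in is at most $c$, a longest path gives $s\le c(g-h)$ and $r\le cg$. □

Propositions 3, 9, and 10 establish the planar bounds stated in the introduction. When the fan-in is unbounded and $h$ is close to $g$, they still decide whether the exponent is bounded on a class, but they do not determine its order. We also leave open the planar classification of formulas that are not read-once, and whether the closure assumption in Proposition 8(ii) can be dropped.
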